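# A Direct Proof that Second-Order Non-projective Dependency Parsing is NP-hard

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a simpler proof of the theorem of McDonald and Pereira (2006) that finding a highest scoring non-projective dependency tree under adjacent-sibling scores is NP-hard. Our reduction starts from satisfiability and uses one word for each literal and each clause, so the hardness of three-dimensional matching is no longer needed. Its correctness follows from counting the words that have children. The proof also shows that the problem stays hard when the only second-order score is a fixed penalty on first children.

## 1 Introduction

A graph-based dependency parser assigns scores to small parts of a tree and searches for the tree with the largest total. When the parts are single edges, the search is a maximum spanning tree (MST) problem and takes polynomial time, even if edges may cross (McDonald et al., 2005). In a *second-order* model, the score of an edge may also depend on the previous child of the same parent. Projective trees, whose edges do not cross, can still be searched in cubic time (Eisner, 1996).

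McDonald and Pereira (2006) proved that second-order parsing is NP-hard when crossing edges are permitted. They reduce from three-dimensional matching (3DM), encoding a triple as a parent with two adjacent children. Theirs is the simplest earlier proof we know for this model. There are related results for other models. Neuhaus and Bröker (1997) reduce vertex cover to recognition with dependency grammars that allow free word order, and McDonald and Satta (2007) prove hardness for further extensions of edge-factored parsing.

Here we prove the theorem of McDonald and Pereira directly from satisfiability (SAT). Each clause chooses one of its literals as its parent, and each literal pays for its first child. The best tree then uses as few literals as possible, and a satisfying assignment is a way to manage with one literal per variable. The only result we assume is the NP-hardness of SAT.

Two ingredients are borrowed. Our three-layer graph is the one that Alon et al. (2009, Section 1) use to reduce set cover to finding a spanning tree with the most leaves in an acyclic digraph; see also Fernandes and Lintzmayer (2020, Section 5). Adding a clause $v \vee \neg v$ for each variable is the folklore reduction from SAT to hitting set. Our contribution is to observe that sibling scores can count the non-leaves of such a tree, and to combine these ingredients into one short argument.

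## 2 Second-Order MST Parsing

Let $\boldsymbol{x} = x_0 \cdots x_n$ be a sentence with $x_0 = root$. A dependency tree $\boldsymbol{y}$ gives one parent to each word other than $root$, in such a way that every word is reachable from $root$. Edges may cross.

The children of a word are read outward from it, separately on its left and on its right. We write $(i,k,j) \in \boldsymbol{y}$ if $x_j$ is a child of $x_i$ and $x_k$ is the child read just before it on the same side. If there is no such child, we write $k = -$ and call $x_j$ a *first child*. The tree receives the score

$$s(\boldsymbol{x},\boldsymbol{y}) = \sum_{(i,k,j)\in\boldsymbol{y}} s(i,k,j).$$

The *second-order non-projective MST problem* is to find a tree of maximum score, given the sentence and the table of values $s(i,k,j)$. This is the problem of McDonald and Pereira (2006). Like them, we use the score $-\infty$ to exclude an edge, although small integers suffice (appendix A).

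### 2.1 Counting Parents

Suppose that we allow only certain edges, all pointing from left to right. Give an allowed edge the score $-1$ if it leads to a first child and $0$ otherwise. In a tree of allowed edges, a word that has children has exactly one first child. Hence

$$s(\boldsymbol{x},\boldsymbol{y}) = -(\text{number of words that have children in } \boldsymbol{y}).$$

This is the only property of second-order scores that we need.

### 2.2 Parsing a Formula

As an example, take the formula $(a \vee b) \wedge (\neg a \vee b)$. We add the clauses $a \vee \neg a$ and $b \vee \neg b$, and list the literals before the clauses:

| $x_0$ | $x_1$ | $x_2$ | $x_3$ | $x_4$ | $x_5$ | $x_6$ | $x_7$ | $x_8$ |
|---|---|---|---|---|---|---|---|---|
| $root$ | $a$ | $\neg a$ | $b$ | $\neg b$ | $a \vee b$ | $\neg a \vee b$ | $a \vee \neg a$ | $b \vee \neg b$ |

Literals must attach to $root$, and each clause must attach to one of its literals. Setting both variables to true suggests attaching $x_7$ to $a$ and the other clauses to $b$. This tree scores

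$$s(0,-,1)+s(0,1,2)+s(0,2,3)+s(0,3,4)$$
$$+\,s(1,-,7)+s(3,-,5)+s(3,5,6)+s(3,6,8) = -3.$$

No tree does better, because $root$ always has children and the added clauses need one parent for each variable. If we move $x_6$ under $\neg a$, then both $a$ and $\neg a$ have children, and this inconsistency lowers the score to $-4$.

In general, a formula with $p$ variables is satisfiable exactly when the score $-(p+1)$ can be reached. Appendix A gives the complete proof, which can be read using only the definitions at the start of Section 2.

## 3 Discussion

The new proof is simpler than the original in three respects.

First, it assumes less. The argument of McDonald and Pereira is short, but it rests on the hardness of 3DM (Karp, 1972). The textbook proof of that fact builds truth-setting, satisfaction-testing and garbage-collection components from a formula (Garey and Johnson, 1979). This whole stage disappears, and no gadgets take its place beyond the clauses $v \vee \neg v$.

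Second, there is less to verify about trees. The original proof bounds the score of every tree by examining which sequences of children a word can have, and then translates between optimal trees and matchings. In our construction every sequence of allowed children is legal, and one count gives the score of every tree of allowed edges.

Third, the scores are simpler. The original reduction stores a ternary relation in the second-order scores. Ours have the form

$$s(i,k,j) = s_1(i,j) - [\,k = -\,], \qquad s_1(i,j) \in \{0,-\infty\},$$

where the bracket is $1$ for a first child and $0$ otherwise. The formula is stored entirely in the first-order part $s_1$. The proof therefore gives somewhat more than the original theorem: parsing is NP-hard for first-order scores plus a single second-order feature of weight $-1$, which never inspects the identity of a sibling.

## A NP-hardness by Reduction from SAT

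**SAT:** We are given $p \ge 1$ Boolean variables and a list of clauses, each a nonempty set of literals. Does some assignment make a literal true in every clause? This problem is NP-complete (Cook, 1971).

**Reduction:** For each variable $v$, add the clause $\{v, \neg v\}$, which every assignment satisfies. The sentence consists of $root$, then the $2p$ literals, then the clauses. An edge is *allowed* if it goes from $root$ to a literal, or from a literal to a clause containing it. Set

$$s(i,k,j) = \begin{cases} -\infty & \text{if the edge from } x_i \text{ to } x_j \text{ is not allowed,}\\ -1 & \text{if it is allowed and } k = -,\\ 0 & \text{otherwise.}\end{cases}$$

The sentence and this table can be written down in polynomial time.

**Theorem:** *The formula is satisfiable iff some tree scores at least $-(p+1)$. Hence second-order non-projective MST parsing is NP-hard.*

**Proof:** The trees of finite score are exactly those obtained by attaching every literal to $root$ and choosing for each clause one of its literals as parent. Let $L$ be the set of chosen literals. All edges point right, so $root$ and each member of $L$ have exactly one first child, and no other word has children. The score is therefore $-(|L|+1)$, and we must show that the formula is satisfiable iff some choice has $|L| \le p$.

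Given a satisfying assignment, choose a true literal in each clause. Only $p$ literals are true, so $|L| \le p$.

Conversely, suppose that $|L| \le p$. Since $L$ meets each of the $p$ disjoint clauses $\{v,\neg v\}$, it contains exactly one literal of each variable. Making these literals true satisfies every clause, because every clause contains its parent. ∎

**Remarks:** The result does not depend on infinite scores. If $-\infty$ is replaced by $-(p+2)$, any tree with an edge that is not allowed still misses the threshold, since no score is positive.

The result also holds under the convention that $root$ has only one child. Insert a new word directly after $root$, allow only $root$ as its parent, and let it replace $root$ as the allowed parent of the literals. The score of every tree of allowed edges then drops by one, and the threshold becomes $-(p+2)$.
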